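# When the Third-Derivative Condition Can Be Removed for the Convex Acceleration of Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezquerro and Hernández proved that the super-Halley method converges if the second derivative is Hölder continuous with exponent $p$, a scalar majorant has a positive zero and, for $p<1$, the third derivative satisfies a certain bound. We remove the last assumption, without strengthening the others, in complex Banach spaces for all $p\in[0,1)$ and in real Hilbert spaces for $p\ge p_0$, where $p_0<1$ is an absolute constant that we do not compute. In real Banach spaces, we replace it by a weaker growth condition at the starting point. With no replacement, the iterates can leave the domain of the operator. This happens for every $p\in(0,1)$ in some $\mathbb R^d$ with the maximum norm, and for small $p$ in the Euclidean plane.

**Key Words.** Nonlinear equations, super-Halley method, Hölder continuity, majorizing sequences, semilocal convergence.

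## 1. Introduction

Let $X,Y$ be Banach spaces, both real or both complex, and let $F:\Omega_0\to Y$ be twice Fréchet differentiable on an open convex set $\Omega_0\subseteq X$. The convex acceleration of Newton's method, or super-Halley method, for $F(x)=0$ is

$$x_{n+1}=x_n-\big[I+\tfrac12L_F(x_n)(I-L_F(x_n))^{-1}\big]F'(x_n)^{-1}F(x_n),\tag{1}$$

where $L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x)$. For $a,k>0$, $b\ge0$ and $0\le p\le1$, put

$$g(t)=\frac{k\,t^{2+p}}{(1+p)(2+p)}+\frac b2t^2-t+a,$$

and let $u$ be the positive zero of $g'$. Consider the following conditions:

- (i) $\Gamma_0=F'(x_0)^{-1}$ exists and is bounded.
- (ii) $\|\Gamma_0(F''(x)-F''(y))\|\le k\|x-y\|^p$ for $x,y\in\Omega_0$.
- (iii) $\|\Gamma_0F(x_0)\|\le a$ and $\|\Gamma_0F''(x_0)\|\le b$.
- (iv) $g$ has a smallest positive zero $r$, and $\overline{B(x_0,u)}\subset\Omega_0$.
- (v) If $p<1$, then $\|\Gamma_0F'''(x)\|\le g'''(t)$ whenever $\|x-x_0\|\le t$, $0<t\le r$.

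The main theorem of Ezquerro and Hernández (Ref. 1, Theorem 4.1) states that, under (i)–(v), the sequence (1) converges to a zero $x^*$ and $\|x^*-x_n\|\le r-t_n$. Here $\{t_n\}$ is generated by the same method for $g$, from $t_0=0$. Ref. 1 also admits $p>1$ or $k=0$, but then $F''$ is constant.

The numerical condition in (iv) is needed even for existence. If it fails, the function $g$, extended to $\mathbb R$ by $g''(t)=b+kt_+^p$, satisfies (i)–(iii) and has no zero. Condition (v), in contrast, forces $F''$ to be Lipschitz continuous on $\overline{B(x_0,r)}$. It therefore excludes operators that are only Hölder continuous there.

The Lipschitz case is treated in Refs. 2 and 3. The general majorant theory of Ling and Xu for Halley's method (Ref. 4) requires the second derivative of the majorant to be convex, which is false for $g$ when $0<p<1$. Prashanth and Gupta (Ref. 5) and Prashanth, Gupta and Singh (Ref. 6) analyze (1) for Hölder and $\omega$-continuous $F''$ by recurrence relations, which lead to smallness conditions of their own. To our knowledge, it has not been decided whether the existence condition (iv) itself suffices. We prove the following results under (i)–(iv).

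**(A)** In every Banach space, (v) can be replaced by the weaker condition

- (v\*) $\|\Gamma_0(F''(x)-F''(x_0))\|\le kr^{p-1}\|x-x_0\|$ for $\|x-x_0\|\le r$.

In complex Banach spaces, (v\*) is automatic, so (v) can be deleted (Section 2).

**(B)** In real Hilbert spaces, (v) can be deleted for all $p\ge p_0$, where $p_0<1$ is independent of the space and of $a,b,k$ (Section 3). By the scalar example above, the numerical condition (iv) is then the best possible. We do not compute $p_0$. Example 5.2 shows that it must be positive.

**(C)** In real Banach spaces, (v) cannot simply be deleted for any $p\in(0,1)$: in a finite-dimensional space with the maximum norm, an iterate can leave $\Omega_0$ (Section 4).

Section 2 builds on Kantorovich's majorant principle (Ref. 7) and on the residual identity used in Ref. 1. Conditions on $F''$ centered at $x_0$ were used for Halley's method by Argyros and Ren (Ref. 8). The proof of (B) traps the iterates in a cone-like region, as Reddien (Ref. 9) and Griewank (Ref. 10) did for Newton's method at singular roots. Here, however, we make no assumption on the kernel of $F'(x^*)$, and the estimates are uniform over singular and nonsingular roots.

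## 2. Convergence in Banach Spaces

The method is invariant under affine changes of variable and invertible linear transformations of $F$. In all proofs, we therefore take $x_0=0$, $Y=X$ and $F'(0)=I$.

One step of (1) is $x^+=x+s+c$, where

$$F'(x)s=-F(x),\qquad [F'(x)+F''(x)s]\,c=-\tfrac12F''(x)s^2.\tag{2}$$

As is well known, these are two Newton steps for the quadratic Taylor polynomial $\mathcal P$ of $F$ at $x$. We call them *half-steps* and write $x_{n+1/2}=x_n+s_n$. Expansion of $\mathcal P$ at $x+s$ gives

$$\mathcal P(x^+)=\tfrac12F''(x)c^2\tag{3}$$

and $\mathcal P'(x+s)(x^*-x^+)=\mathcal P(x^*)-\frac12F''(x)(x^*-x-s)^2$. If (ii) holds, $F(x^*)=0$ and $F'(x^*)$ is invertible, the latter identity yields

$$\|x^*-x^+\|=O(\|x^*-x\|^{2+p})\quad\text{as }x\to x^*.\tag{4}$$

Let $\omega_0,\omega$ be continuous and nondecreasing, with $\omega_0(0)=0$. Suppose that

$$\|F''(x)-F''(0)\|\le\omega_0(\|x\|),\qquad\|F''(x)-F''(y)\|\le\omega(\|x-y\|)$$

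on $\overline{B(0,R)}\subset\Omega_0$. With $a,b$ as in (iii), put

$$h(t)=a-t+\frac b2t^2+\int_0^t(t-s)\,\omega_0(s)\,ds,$$

and assume that $h'<0<h''$ on $(0,R)$. Integration along rays gives, for $\|x\|\le R$,

$$\|F''(x)\|\le h''(\|x\|),\quad\|I-F'(x)\|\le1+h'(\|x\|),\quad\|x-F(x)\|\le\|x\|+h(\|x\|).\tag{5}$$

The next three lemmas refer to this setting. The first is Kantorovich's.

**Lemma 2.1.** If $h(R)\le0$, then $F$ has exactly one zero in $\overline{B(0,R)}$. Its norm is at most the zero $\rho$ of $h$ in $[0,R]$.

**Proof.** Let $T=I-F$ and $\varphi(t)=t+h(t)$. The iterates $\varphi^j(0)$ increase to $\rho$, and the iterates $\varphi^j(R)$ decrease to $\rho$. By (5) and induction,

$$\|T^{j+1}(0)-T^j(0)\|\le\varphi^{j+1}(0)-\varphi^j(0),\qquad\|z-T^j(0)\|\le\varphi^j(R)-\varphi^j(0)$$

for every zero $z$ in the ball. Both assertions follow. □

**Lemma 2.2.** Let $\|x\|\le t<R$ and $\|F(x)\|\le\eta$. Suppose that

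$$\ell=\frac{\eta h''(t)}{h'(t)^2}<1,\qquad d=d(t,\eta)=\frac{\eta}{|h'(t)|}\Big[1+\frac{\ell}{2(1-\ell)}\Big]\le R-t.$$

Then $x^+$ is defined, $\|x^+-x\|\le d$, and

$$\|F(x^+)\|\le\eta+h'(t)d+\tfrac12h''(t)d^2+\int_0^d(d-s)\,\omega(s)\,ds.$$

If $x=0$, then $\omega$ may be replaced by $\omega_0$.

**Proof.** By (5) and the Banach lemma, $\|s\|\le\bar s=\eta/|h'(t)|$, $\|L_F(x)\|\le\ell$ and $\|c\|\le\bar c=\ell\bar s/(2-2\ell)$. Identity (3), used for $F$ and for a scalar quadratic, gives

$$\|\mathcal P(x^+)\|\le\tfrac12h''(t)\bar c^2=\eta+h'(t)d+\tfrac12h''(t)d^2.$$

The integral bounds the Taylor remainder $F(x^+)-\mathcal P(x^+)$. □

**Lemma 2.3.** Let $\vartheta\ge0$ be continuous, with

$$\omega(s)\le\omega_0(t+s)-\omega_0(t)+\vartheta(s)\qquad(s,t\ge0,\ s+t\le R),$$

and put $\Theta(d)=\int_0^d(d-s)\vartheta(s)\,ds$. Suppose that $R\ge a$ and $h(R)+\Theta(R-a)\le0$. Define

$$\tau_0=0,\qquad\tau_{n+1}=\tau_n+d\big(\tau_n,h(\tau_n)+E_n\big),\qquad E_n=\sum_{1\le j<n}\Theta(\tau_{j+1}-\tau_j).\tag{6}$$

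Then $\tau_n$ increases to some $\tau^*\le R$. The sequence (1) is well defined and converges to a zero $x^*$, with $\|x^*-x_n\|\le\tau^*-\tau_n$.

**Proof.** Put $\eta_n=h(\tau_n)+E_n$. We show by induction that

$$\|x_n\|\le\tau_n<R,\qquad\|F(x_n)\|\le\eta_n,\qquad\eta_n>0.$$

The case $n=0$ is clear. Assume these statements up to $n$. Since $\Theta$ is convex and $\Theta(0)=0$, it is superadditive. As $\tau_1\ge a$, we get $E_n\le\Theta(R-a)$, so $h(R)+E_n\le0$.

Since $h''$ is nondecreasing,

$$P(d):=\eta_n+h'(\tau_n)d+\tfrac12h''(\tau_n)d^2\le h(\tau_n+d)+E_n.$$

Hence $P$ has a zero in $(0,R-\tau_n]$, and $\ell\le1/2$. The number $d=\tau_{n+1}-\tau_n$ results from two Newton steps for $P$, so it does not exceed the first zero. Lemma 2.2 now gives $\|x_{n+1}-x_n\|\le d$ and $\|F(x_{n+1})\|\le\eta_{n+1}$. For $n=0$, we use its last assertion.

If $h''(\tau_n)>0$, then $P(d)>0$ by (3). Otherwise, $n=0$ and $h(d)>P(d)=0$. In both cases $h(\tau_{n+1})+E_n>0$, so $\tau_{n+1}<R$ and $\eta_{n+1}>0$. This completes the induction. Finally, $\{x_n\}$ is a Cauchy sequence, and $\eta_n\le\tau_{n+1}-\tau_n\to0$. □

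**Theorem 2.1.** Let $0\le p<1$, and assume (i)–(iv) and (v\*). Then (1) is well defined, remains in $B(x_0,r)$, and converges to the only zero $x^*$ of $F$ in $\overline{B(x_0,u)}$. The Q-order is at least $2+p$, even if $r=u$. Moreover, $\|x^*-x_n\|\le\tau^*-\tau_n$, where (6) is formed with

$$R=r,\qquad\omega_0(s)=kr^{p-1}s,\qquad\vartheta(s)=ks^p-kr^{p-1}s.$$

**Proof.** Take $\omega(s)=ks^p$. On $[0,r]$, we have $\vartheta\ge0$ and $h+\Theta=g$. Thus $h'\le g'<0$ on $[0,r)$, and $h(r)+\Theta(r-a)\le g(r)=0$, so Lemma 2.3 applies.

Since $h(r)=-\Theta(r)<0$, Lemma 2.1 gives $\|x^*\|<r$. By (5), $F'(x^*)$ is invertible, and (4) gives the order. Uniqueness follows from Lemma 2.1 with $h=g$ and $R=u$. □

**Theorem 2.2.** If $X,Y$ are complex and $0\le p<1$, then (i)–(iv) alone imply all the conclusions of Theorem 2.1.

**Proof.** Complex Fréchet differentiability makes $F$, and hence $F''$, holomorphic. For a unit vector $v$, the function $\zeta\mapsto F''(\zeta v)-F''(0)$ vanishes at $0$ and is bounded by $kr^p$ for $|\zeta|\le r$. Compose it with linear functionals of norm one and apply the Schwarz lemma. This bounds its norm by $kr^{p-1}|\zeta|$, which is (v\*). □

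**Remark 2.1.** Condition (v) with $t=r$ gives the Lipschitz constant $kpr^{p-1}$ for $\Gamma_0F''$ on $\overline{B(x_0,r)}$, so (v) implies (v\*). For $0<p\le1$, the error bound of Ref. 1 is the case $\omega_0(s)=ks^p$, $\omega(s)=kpr^{p-1}s$, $\vartheta=0$ of Lemma 2.3, in which $\tau_n=t_n$.

## 3. Convergence in Real Hilbert Spaces

In a real space, (v\*) can fail, and then Lemma 2.3 has no slack with which to absorb the Hölder remainders. An inner product permits a different argument.

**Theorem 3.1.** For every $q\in(0,1]$, there is $\varepsilon(q)>0$ with the following property. Let $X$ be a real Hilbert space, and let (i)–(iv) hold with

$$q\le p\le1,\qquad(1-p)\,k\,u^{1+p}\le\varepsilon(q).$$

Then (1) is well defined, remains in $B(x_0,u)$, and converges to the only zero of $F$ in $\overline{B(x_0,u)}$. If $r<u$, the Q-order is at least $2+p$.

Since $g'(u)=0$ gives $ku^{1+p}\le2$, the choice $p_0=\max\{1/2,\,1-\varepsilon(1/2)/2\}$ yields the following consequence.

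**Corollary 3.1.** There is an absolute constant $p_0<1$ such that, in every real Hilbert space, conditions (i)–(iv) with $p_0\le p\le1$ imply the conclusions of Theorem 3.1.

For the proof, we rescale so that $u=1$, which replaces $k$ by $ku^{1+p}$. We also increase $a$ until $g(1)=0$. Then $b+k/(1+p)=1$ and $K:=g''(1)\in[1,2]$. For $0\le s\le1$,

$$-g'(1-s)=Ks+O(s^2),\qquad-g'(1-s)\ge s,\qquad g(1-s)\le Ks^2/2.$$

Throughout this section, implied constants depend only on $q$. Let $x^*$ be the zero given by Lemma 2.1, and put $\mu=1-\|x^*\|\ge0$. By (5) with $h=g$, on the closed unit ball we have $\|F''\|\le K$, $\|I-F'\|\le1$, and

$$\langle F'(x)v,v\rangle\ge-g'(\|x\|)\,\|v\|^2,\tag{7}$$

$$-\langle F(x),x/\|x\|\rangle\le\tfrac K2(1-\|x\|)^2\qquad(x\ne0).\tag{8}$$

Every half-step $z\mapsto z'$ has the form

$$z'=z-J^{-1}f,\qquad\|J-F'(z)\|\le k\Delta^{1+p},\qquad\|f-F(z)\|\le k\Delta^{2+p},\tag{9}$$

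where $\Delta=0$ if $z=x_n$, and $\Delta=\|s_n\|$ if $z=x_{n+1/2}$. We use two lemmas.

**Lemma 3.1.** There is $\sigma_1=\sigma_1(q)>0$ with the following property. Let $m=\min\{\mu,\sigma_1\}>0$. If a half-step starts with $\|z-x^*\|\le0.66m$ and $\Delta\le5m$, then all later iterates are defined, lie in $B(0,1)$, and converge to $x^*$.

**Proof.** Put $E=\|z-x^*\|$. Since $\|z\|\le1-0.34m$, relations (5) and (9) give $\|J^{-1}\|\le(1+O(m^q))/(0.34Km)$. Also,

$$\|J(x^*-z')\|\le KE^2/2+O(\Delta^{1+q})(E+\Delta).$$

As $0.66/0.68<0.98$, we obtain $\|z'-x^*\|\le0.98E+0.001\Delta\le0.66m$ for small $\sigma_1$. Thus the hypotheses persist. Each subsequent full step multiplies the error by at most $0.98^2+0.002<1$. □

Suppose now that $\mu\le1/2$, and put $\xi=x^*/\|x^*\|$. For the starting point $z\in B(0,1)$ of a half-step, write

$$\sigma=1-\|z\|,\qquad\nu=\mu/\sigma,\qquad e=(x^*-z)/\sigma=\alpha\xi+w,\quad w\perp\xi.$$

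We call $z$ *$\theta$-regular* if

$$\|w\|\le\nu+\theta,\qquad\nu\le1,\qquad\max\{\|e\|,\ \Delta/\sigma,\ \|F(z)\|/\sigma^2\}\le10^6.$$

The next lemma shows that $\theta$ increases only by summable amounts.

**Lemma 3.2.** There are $C,\kappa,\sigma_2>0$, depending only on $q$, with the following property. If $z$ is $\theta$-regular, $0\le\theta\le10^{-3}$ and $\sigma\le\sigma_2$, then $z'$ is defined and $\|z'-z\|\le2\sigma$. Moreover:

- (a) if $\nu\ge0.4$, then $\|z'-x^*\|\le0.66\mu$;
- (b) if $\nu<0.4$, then $\sigma/200\le1-\|z'\|\le3\sigma/4$, and $z'$ is $(\theta+C\sigma^\kappa)$-regular.

**Proof.** We write $\approx$, $\lesssim$, $\gtrsim$ for relations that hold up to an *additive* error $O(\sigma^\kappa)$. The exponent $\kappa=\kappa(q)>0$ is decreased finitely many times. Put

$$A=F'(x^*)/(K\sigma),\qquad Q=-F''(x^*)/K,$$

so that $\|Q\|\le1$. For $x=x^*-\sigma v$, we have

$$(1-\|x\|)/\sigma=\nu+\langle v,\xi\rangle+O(\sigma\|v\|^2).\tag{10}$$

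If $\|x\|\le1$, we also have

$$\begin{aligned}F'(x)/(K\sigma)&=A+Qv+O(\sigma^q\|v\|^{1+q}),\\-F(x)/(K\sigma^2)&=Av+\tfrac12Q(v,v)+O(\sigma^q\|v\|^{2+q}).\end{aligned}\tag{11}$$

In particular, $\alpha\approx1-\nu$ and $Ae=O(1)$.

*Step 1: The error equation.* By (7) and (9), the operator $\hat J=J/(K\sigma)$ satisfies $\langle\hat Jv,v\rangle\ge(1-O(\sigma^q))\|v\|^2$, so it is invertible. Let

$$e'=(x^*-z')/\sigma=\alpha'\xi+w',\qquad w'\perp\xi.$$

From (9) and (11), $\hat Je'\approx\frac12Q(e,e)$. Therefore

$$\|e'\|\lesssim\tfrac12\|e\|^2\lesssim\tfrac12\big[(1-\nu)^2+(\nu+\theta)^2\big],\tag{12}$$

$$Ae'+Q(e,e')\approx\tfrac12Q(e,e),\qquad\|e'\|^2\lesssim\tfrac12\langle Q(e,e),e'\rangle.\tag{13}$$

By (12), $\|e\|\le1.1$ and $\|e'\|\le0.6$, so $\|z'-z\|\le2\sigma$. For $0.4\le\nu\le1$, the last expression in (12) is at most $0.652\nu$; by convexity, it suffices to check the endpoints. This proves (a). From now on, $\nu<0.4$.

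*Step 2: The form of $Q$.* Apply (8) at $x^*-\sigma t\xi$, where $1\le t\le\sigma^{-1/2}$. This gives

$$t\langle A\xi,\xi\rangle+\tfrac12t^2\langle Q(\xi,\xi),\xi\rangle\le\tfrac12(\nu+t)^2+O(\sigma^qt^{2+q}).\tag{14}$$

The quadratic form $\langle Av,v\rangle$ is nonnegative by (7). It is $O(1)$ at $e$, at $e'$ by (13), and at $\xi$ by (14) with $t=1$. Hence it is $O(1)$ at linear combinations of $\xi,e,e'$ with bounded coefficients. Below, $v,v_1,v_2,v_3$ denote such combinations.

Apply (7) at $x^*-\sigma^{1/2}\xi$ and divide by $K\sigma^{1/2}$. By (11), we obtain $\langle Q(\xi,v),v\rangle\gtrsim\|v\|^2$. Let $f_v$ represent the functional $\langle Q(\cdot,v),v\rangle$. Since $\|f_v\|\le\|v\|^2$,

$$\big\|f_v-\|v\|^2\xi\big\|^2\le2\|v\|^2\big(\|v\|^2-\langle f_v,\xi\rangle\big)\lesssim0.$$

Thus $f_v\approx\|v\|^2\xi$, and polarization yields

$$\langle Q(v_1,v_2),v_3\rangle+\langle Q(v_1,v_3),v_2\rangle\approx2\langle v_1,\xi\rangle\langle v_2,v_3\rangle.$$

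Add the relation with $v_1,v_2$ interchanged, and subtract the one with $v_1,v_3$ interchanged. Since $Q$ is symmetric,

$$\langle Q(v_1,v_2),v_3\rangle\approx\langle v_1,\xi\rangle\langle v_2,v_3\rangle+\langle v_2,\xi\rangle\langle v_1,v_3\rangle-\langle v_3,\xi\rangle\langle v_1,v_2\rangle.\tag{15}$$

In particular, $\langle Q(\xi,\xi),\xi\rangle\approx1$. Now (14), with $t=\sigma^{-\gamma}$ and $\gamma=\gamma(q)>0$ small, gives $\langle A\xi,\xi\rangle\lesssim\nu$. The reverse inequality follows from (7) at $x^*$. Hence $\langle A\xi,\xi\rangle\approx\nu$.

*Step 3: Three scalar relations.* We may replace $\alpha$ by $1-\nu$ from here on. Put

$$y=\|w'\|,\qquad U=\langle w,w'\rangle,\qquad W=\langle Aw',\xi\rangle,\qquad P=\tfrac12(\alpha^2-\|w\|^2).$$

By (15), the $\xi$-component of the first relation in (13) reads $\nu\alpha'+W+\alpha\alpha'-U\approx P$. That is,

$$\alpha'\approx P+U-W.\tag{16}$$

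The second relation in (13) becomes $\alpha'^2+y^2\lesssim\alpha'P+\alpha U$. With (16), this gives

$$y^2\lesssim(\alpha-\alpha')U+\alpha'W.\tag{17}$$

Next, let $v=\xi+\tau w'$ with $0\le\tau\le1$. By (10), $x=x^*-\sigma v$ lies in the unit ball. From $\|I-F'(x^*)\|\le1$, we get $K\sigma\|Av\|^2\le2\langle Av,v\rangle$, so $Av=O(\sigma^{-1/2})$. Since $x/\|x\|=\xi+O(\sigma)$, relations (8), (11) and (15) give

$$\nu+\tau W+\tfrac12(1-\tau^2y^2)\lesssim\tfrac12(1+\nu)^2.$$

Thus, uniformly in $\tau\in[0,1]$,

$$\tau W\lesssim\tfrac12(\nu^2+\tau^2y^2).\tag{18}$$

*Step 4: The distance to the sphere.* By (16), (17) and (18) with $\tau=1$,

$$(\alpha-\alpha')(P-\alpha')\lesssim\alpha W-y^2\lesssim\tfrac12\alpha\nu^2\le0.08\alpha.$$

Here $\alpha\ge0.6$ and $P\ge(0.6^2-0.401^2)/2>0.0995$. If $\alpha'\le0.01$, the left side would exceed $0.087\alpha$. Hence $\alpha'>0.01$ for small $\sigma$.

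Put $\beta=\nu+\alpha'$. By (12), $\beta\le0.7$. By (10), $\sigma':=1-\|z'\|=\sigma\beta+O(\sigma^2)$. Therefore $\sigma/200\le\sigma'\le3\sigma/4$ and $\sigma'\ge\mu$. Furthermore,

$$\|x^*-z'\|\le\sigma,\qquad\|z'-z\|\le2\sigma,\qquad\|F(z')\|\le2K\sigma^2+O(\sigma^{2+q})\le5\sigma^2.$$

Thus $z'$ satisfies all regularity conditions except possibly the first. For that one, it suffices to prove

$$\delta:=y-\nu-\theta\beta\lesssim0.\tag{19}$$

*Step 5: Proof of (19).* Let $\epsilon>0$, with $\epsilon=O(\sigma^\kappa)$, bound the error in (18). We may assume that $\delta\ge\sqrt\epsilon$. Taking $\tau=(\nu+\sqrt\epsilon)/y\le1$ in (18) gives $W\le\nu y+2\sqrt\epsilon$, so $W\lesssim\nu y$. Put

$$Z=(\nu+\theta)y-U\ge0,\qquad D=\tfrac12-\beta.$$

Since $\alpha-\alpha'=1-\beta$ and $\alpha'>0$, relation (17) yields

$$(1-\beta)Z\lesssim y\big[\alpha\nu+(1-\beta)\theta-y\big]\le y(2\theta D-\delta).\tag{20}$$

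On the other hand, (16) and $y\ge\nu+\theta\beta$ yield

$$\beta\gtrsim\nu+\tfrac12\big[(1-\nu)^2-(\nu+\theta)^2\big]+\theta y-Z\ge\tfrac12-\theta^2D-Z.$$

Hence $(1-\theta^2)D\lesssim Z$, so $D\lesssim2Z$. Substituting this in (20), we find

$$\delta^2\le y\delta\lesssim\big[4\theta y-(1-\beta)\big]Z\le0.$$

This proves (19). □

**Proof of Theorem 3.1.** Uniqueness and the order follow from Lemma 2.1, (5) and (4). Suppose that the remaining assertions fail for a sequence of normalized problems with $p\ge q$ and $(1-p)k\to0$. Passing to a subsequence, we may assume that $b,k,p,\mu$ converge. Upper limits below are taken along this sequence of problems.

In the limit, $p=1$ or $k=0$. Thus $g$ tends in $C^2[0,1]$ to a polynomial $g_\infty$, and $ks^p$ tends uniformly to $g_\infty''(t+s)-g_\infty''(t)$. Let $t_n$ be the super-Halley sequence of $g_\infty$. The scalar argument in Lemma 2.3, with $\vartheta=0$, shows that $t_n<1$ and $t_n\to1$. By Lemma 2.2 and induction, each fixed iterate is eventually defined, and

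$$\limsup\|x_n\|\le t_n,\quad\limsup\|F(x_n)\|\le g_\infty(t_n),\quad\limsup\|x_{n+1}-x_n\|\le t_{n+1}-t_n.$$

For $\|x\|\le1$, $v=x-x^*$ and $0\le t\le1$, we have

$$1-\|x^*+tv\|\ge\tfrac12(1-\|x^*+tv\|^2)\ge\tfrac12t(1-t)\|v\|^2.$$

Integrating (7) gives $\langle F(x),v\rangle\ge\|v\|^4/12$, so $\|x-x^*\|^3\le12\|F(x)\|$. Consequently, $\limsup\|x_n-x^*\|\le t_j-t_n+(12g_\infty(t_j))^{1/3}$ for every $j>n$. Letting $j\to\infty$, we obtain

$$\limsup\|x_n-x^*\|\le1-t_n.\tag{21}$$

If $\lim\mu>0$, then by (21) Lemma 3.1 eventually applies at $x_n$ for a large fixed $n$. This is a contradiction.

If $\mu\to0$, take $z=x_n$. Since $\sigma\le\mu+\|x_n-x^*\|$, we have $\sigma\to1-t_n$, $\nu\to0$ and $\limsup\|e\|\le1$. By (10), $\limsup\|w\|^2=O(1-t_n)$. Also, $g_\infty(t_n)\le(1-t_n)^2$. For a large fixed $n$, the point $x_n$ is therefore eventually $(1/2000)$-regular, with

$$\sigma\le\min\{\sigma_1,\sigma_2\},\qquad C\sigma^\kappa\sum_{j\ge0}(3/4)^{j\kappa}\le1/2000.$$

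We can then apply Lemma 3.2 repeatedly, always with $\theta\le10^{-3}$. If case (b) occurs at every half-step, the errors tend to zero geometrically. If case (a) occurs, then $\mu\le\sigma_1$ and $2\sigma\le5\mu$, so Lemma 3.1 applies at $z'$. Either way, the iterates stay in $B(0,1)$ and converge to $x^*$, a contradiction. □

## 4. Failure in the Maximum Norm

Corollary 3.1 does not extend to all real Banach spaces, however close $p$ is to $1$.

**Theorem 4.1.** Let $0<p<1$ and $b,k>0$. There are a dimension $d$, a number $a>0$, and an operator $F$ on an open ball $\Omega_0\subset(\mathbb R^d,\|\cdot\|_\infty)$ such that (i)–(iv) hold with $r<u$, but an iterate of (1) lies outside $\Omega_0$.

Rescale so that $u=1$, and for the moment choose $a$ with $g(1)=0$. Extend $g$ to $\mathbb R$ by $g''(t)=b+kt_+^p$. Put $K=g''(1)$ and $\varphi(t)=t+g(t)$.

Call a real function $T$ on the cube $\|x\|_\infty<2$ *admissible* if

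$$T(0)=a,\quad T'(0)=0,\quad\|T''(0)\|\le b,\quad\|T''(x)-T''(x')\|\le k\|x-x'\|_\infty^p.$$

Admissible functions form a convex set. An operator $F=I-T$ satisfies (i)–(iii) if all components of $T$ are admissible. For $\alpha,\beta_j\ge0$, we shall use the bound

$$\Big|\alpha h_ih_i'-\sum_j\beta_j(h_i-h_j)(h_i'-h_j')\Big|\le\max\Big\{\alpha,4\sum_j\beta_j\Big\}\|h\|_\infty\|h'\|_\infty.\tag{22}$$

It suffices to check this on sign vectors with $h_i=h_i'=1$, where each product of differences is $0$ or $4$.

Let $G$ be the super-Halley map of $g$, so that $t_n=G^n(0)$. On $(0,1)$, we have $t<G(t)<1$ and, by Ref. 1, Eq. (3),

$$G'=\frac{L_g^2}{2(1-L_g)^2}\Big(L_g-\frac{g'g'''}{(g'')^2}\Big)>0.$$

Also, $G$ extends analytically to $1$, with $G(1)=1$ and $G'(1)=1/4$. By Koenigs' theorem (Ref. 11, Section 8), $\Phi(t)=\lim_n4^n(1-G^n(t))$ exists and is analytic near $1$, with $\Phi(1)=0$ and $\Phi'(1)=-1$. Since $\Phi=4\,\Phi\circ G$, it is positive, continuous and strictly decreasing on $[0,1)$.

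We first construct two coordinates that tend to $1$ with different asymptotic constants.

**Lemma 4.1.** There are admissible functions $T_z(m)$ and $S(y,z)$, and a number $w_*>0$, with the following properties. We have $S(y,z)=\varphi(y)$ whenever $y-z<w_*$. For the system

$$m=\varphi(m),\qquad z=T_z(m),\qquad y=S(y,z),$$

the iterates (1) starting at $0$ are defined, $m_n=t_n$, and

$$\sup_{n\ne2}|m_n-z_n|<w_*,\qquad\frac{1-y_n}{1-t_n}\to1+\varepsilon,\qquad0<|\varepsilon|\le\frac1{10}.$$

**Proof.** For small $\delta>0$, let $T_z=\varphi-\chi$, where $\chi(0)=\chi'(0)=0$ and

$$T_z''(t)=\min\{g''(t),\ g''(t_1)-\delta+k|t-t_1|^p\}.$$

This minimum is Hölder continuous with constant $k$. Since $p<1$, we have $k|t-t_1|^p>g''(t)-g''(t_1)$ for $t\ne t_1$. Hence $0\le\chi''\le\delta=\chi''(t_1)$, and the support of $\chi''$ in $[-2,2]$ shrinks to $t_1$ as $\delta\to0$. Thus $T_z$ is admissible, and $\chi,\chi'=o(\delta)$ uniformly.

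The variable $w=m-z$ satisfies the equation $w=\chi(m)$. If $s_n,c_n>0$ are the half-steps for $g$, then (2) gives

$$w_{n+1}=\chi(t_n)+\chi'(t_n)(s_n+c_n)+\chi''(t_n)\,s_n(c_n+s_n/2).$$

So $w_2=\delta s_1(c_1+s_1/2)+o(\delta)$, while $w_n=o(\delta)$ uniformly for $n\ne2$. Fix a small $\delta$, and take $w_*$ with $\sup_{n\ne2}|w_n|<w_*<w_2$.

Let $\psi(t)=\gamma(t-w_*)_+^3$ and $S(y,z)=\varphi(y)-\psi(y-z)$, where $0<48\gamma\le kp\,4^{p-1}$. To check the Hölder condition, take two points at distance $D\le4$ in the $(y,z)$-plane, with differences $\Delta y\ge0$ and $\Delta z$. The difference of the Hessians is

$$\alpha h_yh_y'-\beta(h_y-h_z)(h_y'-h_z'),\qquad0\le\alpha\le k(\Delta y)^p,\quad|\beta|\le6\gamma|\Delta y-\Delta z|.$$

If $\beta\ge0$, its norm is at most $\max\{kD^p,48\gamma D\}=kD^p$, by (22). If $\beta<0$, the monotonicity of $\psi''$ gives $D=\Delta z>\Delta y$. The norm is then at most $k(\Delta y)^p+24\gamma(D-\Delta y)\le kD^p$. Hence $S$ is admissible.

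We have $y_n=t_n$ for $n\le2$. For small $\gamma$, the value $y_3$ is a smooth function of $\psi(w_2),\psi'(w_2),\psi''(w_2)$, and it equals $t_3$ when these vanish. Its partial derivative in the first argument is nonzero there, because $\partial d/\partial\eta>0$ in Lemma 2.2. Therefore $\partial y_3/\partial\gamma$ at $\gamma=0$ is a polynomial of degree exactly three in $w_2-w_*$. Choose $w_*$ so that it does not vanish. Then $y_3\ne t_3$ for all small $\gamma>0$.

As $\gamma\to0$, we have $G^j(y_3)-t_{3+j}\to0$ uniformly in $j$, since $G$ is increasing and its orbits tend to $1$. For small $\gamma$, it follows inductively that $y_n-z_n<w_*$ and $y_{n+1}=G(y_n)$ for $n\ge3$. The limit in the statement is thus $\Phi(y_3)/\Phi(t_3)$, which is close to $1$ and different from $1$. □

**Proof of Theorem 4.1.** Fix $0<\theta\le\min\{1/100,\,b/(8K)\}$ and an integer $N$ with

$$(N-1)\,\theta^3\varepsilon^2>2500.\tag{23}$$

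*Step 1: The operator.* The coordinates are $m,z,y_1,\dots,y_N,v$, where subscripts on $y$ now label coordinates. Let $S_j=\varphi(y_j)$ for odd $j$, and $S_j=S(y_j,z)$ for even $j$. For $\lambda_1,\dots,\lambda_{N-1}\ge0$, define $F=I-T$ by $T_m=\varphi(m)$, the function $T_z$ of Lemma 4.1, and

$$T_{y_N}=S_N,\qquad T_{y_j}=\frac{S_j+\lambda_jT_{y_{j+1}}}{1+\lambda_j},\qquad T_v=\varphi(v)-\frac K2\big[\theta(v-m)^2+\theta^3(v-y_1)^2\big].$$

All components are admissible, by convexity and (22). After an invertible linear recombination, the equations for the $y_j$ become

$$S_j-y_j+\lambda_j(y_{j+1}-y_j)=0,\qquad\lambda_N=0.$$

The system is thus triangular in the order $m,z,y_N,\dots,y_1,v$.

Put $\rho_i=2^{-i}\Phi(0)$, and write the coordinates of $x_{i/2}$ as

$$m=1-\rho_iM,\qquad y_j=1-\rho_iY_j,\qquad v=1-\rho_iV.$$

For integers $n_0$ and $L$, choose $\lambda_j=K\rho_{i_j}$ for $j<N$, where $i_j=2n_0+jL$. Below, $o(1)$ denotes a quantity made arbitrarily small by taking first $n_0$ and then $L$ large. Implied constants do not depend on $n_0$, $L$ or $i$.

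Let $Y_j^0=1$ for odd $j$ and $Y_j^0=1+\varepsilon$ for even $j$. If all $\lambda_j$ were zero, we would have $v=y_1=m$ at every iterate. Lemma 4.1 and the continuous dependence of finitely many iterates on the $\lambda_j$ therefore give, at $i=2n_0$,

$$M=1+o(1),\qquad V=1+o(1),\qquad Y_j=Y_j^0+o(1).$$

*Step 2: The coordinate $Y_1$ oscillates.* Let $i\ge2n_0$. As long as all $Y_j\in[1/2,2]$, we have $y_j-z<w_*$ at the full iterates, so $S_j=\varphi(y_j)$ near them. Within distance $O(\rho_i)$ of $1$, both $g$ and the Taylor polynomials used in (2) equal $K(1-t)^2/2+O(\rho_i^3)$. The error in their first derivatives is $O(\rho_i^2)$. With primes denoting values at index $i+1$, a half-step therefore gives

$$M'=M+O(\rho_i),\qquad Y_j'=\frac{Y_j^2+\Lambda_jY_{j+1}'}{Y_j+\Lambda_j}+O(\rho_i),\tag{24}$$

where $\Lambda_j=2^{i-i_j}$ for $j<N$, and $\Lambda_N=0$.

The fraction in (24) is a convex combination of $Y_j$ and $Y_{j+1}'$, and $\sum_{i\ge2n_0}\rho_i=o(1)$. Hence, for all $i\ge2n_0$, we have $M=1+o(1)$ and $|Y_j-1|\le0.1+o(1)$.

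Fix $j<N$. Since $\sum_{i\le i_j}\Lambda_{j+1}\le2^{1-L}$, we have $Y_{j+1}=Y_{j+1}^0+o(1)$ up to index $i_j+1$. Until then, each half-step multiplies $Y_j-Y_{j+1}^0$ by $Y_j/(Y_j+\Lambda_j)$, with additive errors of total size $o(1)$. The product of these factors over $i<i_j$ is at least $\exp(-2)$. At $i=i_j$, we have $\Lambda_j=1$, and so

$$|Y_j'-Y_j|\ge\tfrac13\exp(-2)\,|\varepsilon|-o(1).$$

For $l<j$ and $i\ge i_j-1$, we have $\Lambda_l\ge2^{L-1}$. Thus $Y_1=Y_j+o(1)$ at the indices $i_j$ and $i_j+1$. Writing $\Delta Y_1=Y_1'-Y_1$, we conclude that

$$|\Delta Y_1|\ge|\varepsilon|/25\qquad\text{at }i=i_1,\dots,i_{N-1}.\tag{25}$$

*Step 3: The oscillations drive $V$ below zero.* For $\xi=(V,M,Y_1)$, put

$$H(\xi)=V^2-\theta(V-M)^2-\theta^3(V-Y_1)^2,$$

and let $H(\cdot,\cdot)$ be the associated bilinear form. In the scaled variables, the last equation is $H(\xi)/2+O(\rho_i)=0$. While $-\theta/4\le V\le2$, we have

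$$D:=\tfrac12\,\partial H/\partial V=(1-\theta-\theta^3)V+\theta M+\theta^3Y_1\ge\theta/2.$$

The half-step is therefore defined, and it satisfies $H(\xi,\Delta\xi)=O(\rho_i)$. By (24), this means

$$D\,\Delta V+\theta^3(V-Y_1)\,\Delta Y_1=O(\rho_i).$$

Hence $|\Delta V|\le6\theta^2|\Delta Y_1|+O(\rho_i)\le\theta/16$. Moreover,

$$\begin{aligned}H(\xi')-H(\xi)&=H(\Delta\xi)+O(\rho_i)\\&\le\big[36\theta^4-\theta^3(1-6\theta^2)^2\big](\Delta Y_1)^2+O(\rho_i)\\&\le-\tfrac12\theta^3(\Delta Y_1)^2+O(\rho_i).\end{aligned}\tag{26}$$

Initially $H=1+o(1)$, and $H\ge V^2-0.1$ whenever $-\theta\le V\le2+\theta$. By (26), $V$ cannot leave $[-\theta/4,2]$ through the upper endpoint. Nor can it stay there up to index $i_{N-1}+1$, since (23), (25) and (26) would then give $H\le-1+o(1)$.

Thus $V<-\theta/4$ at some first index, and $V<0$ at the preceding one. One of these two indices is even. The corresponding iterate $x_n$ has $v>1$, and $x_0,\dots,x_n$ all lie in the cube $\|x\|_\infty<2$.

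Finally, subtract the same small positive constant from $a$ and from every component of $T$. Then $r<u=1$, and still $\|x_n\|_\infty>1$ by continuity. Take $\Omega_0=B(0,R)$ with $1<R<\|x_n\|_\infty$. □

## 5. Examples

The first example is covered by Theorem 2.1 but not by Ref. 1. The second shows that Corollary 3.1 needs a lower bound on $p$.

**Example 5.1.** On the real space $C[0,1]$, let

$$F(x)(s)=x(s)-f(s)-\frac25\int_0^1\mathcal K(s,t)\,\big(x(t)-\tfrac14\big)_+^{5/2}\,dt,$$

where $\mathcal K$ is continuous, $\max_s\int_0^1|\mathcal K(s,t)|\,dt=1$, and $\|f\|\le3/5$. For $x_0=0$, conditions (i)–(iv) hold with

$$p=1/2,\qquad k=3/2,\qquad b=0,\qquad a=3/5,\qquad r=u=1.$$

Condition (v) fails, because $F''$ is not Lipschitz continuous near the constant function $1/4$. Condition (v\*) holds, because $(t-1/4)_+^{1/2}\le|t|$. Hence (1) converges, with Q-order at least $5/2$, to the only solution in the closed unit ball.

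**Example 5.2.** Identify the Euclidean plane with $\mathbb C$, regarded as a real space, and let $f(z)=-(1-z)^2/2$. Run (1) from $z_0=0$, but replace $f''(z_n)=-1$ by $-\beta_n$, where $\beta_0=0$ and $\beta_n=e^{i\pi/3}$ for $n\ge1$. Then

$$1-z_n=\frac12\Big(\frac12-\frac{i}{4\sqrt3}\Big)^{n-1},\qquad n\ge1.$$

The factor in parentheses has argument between $-17^\circ$ and $-16^\circ$, so $\operatorname{Re}z_7>1$. Add a small $\eta>0$ to $f$ and recompute the points. Then $z_0,\dots,z_7$ remain distinct, and $|z_7|>1$. Put $a=1/2-\eta$, and fix $k>1$ with $ka<1/2$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\delta>0$, define

$$F(z)=f(z)+\eta+\frac12\sum_{n=0}^6(1-\beta_n)(z-z_n)^2\,\chi\Big(\frac{\log|z-z_n|}{\log\delta}\Big).$$

This extends to a smooth real operator with $F'(0)=I$ and $F''(0)=0$. Its super-Halley iterates begin with $z_0,\dots,z_7$.

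Up to $O(1/|\log\delta|)$, the bilinear map $-F''(z)$ is the complex product multiplied by a point of the triangle with vertices $0,1,e^{i\pi/3}$. This triangle has diameter $1$, so we can fix $\delta$ such that the oscillation $k_1$ of $F''$ is less than $k$. If $k_2$ is a Lipschitz constant of $F''$, then $k_1^{1-p}k_2^p$ is a Hölder constant for the exponent $p$. It is less than $k$ for small $p$.

With $b=0$ and $p\to0$, we have $u\to1/k<1$ and $g(u)\to a-1/(2k)<0$. For all sufficiently small $p$, conditions (i)–(iv) therefore hold on the open unit disc $\Omega_0$, and the iteration leaves $\Omega_0$.
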